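# The cost of unknown blocks in random graph models with local dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random graph models with local dependence are considered in the case where the blocks are numerous, bounded in size, and unobserved. Such blocks cannot be recovered, and it has been an open question how much can be learned about the parameters without them. An answer is given for arbitrary dependence within blocks and for every rate at which the between-block edge probability tends to zero. The Fisher information of the intractable observed-data likelihood is obtained in closed form: with the exact constant outside finitely many critical rates, and up to constant factors at those rates. The formula gives the minimax rate for every connected within-block subgraph count, and a necessary and sufficient condition for the blocks to be dispensable. Outside the critical rates, local asymptotic normality is established, and an estimator that never estimates the blocks is shown to be efficient. By contrast, estimating the blocks first and the parameters second is shown to be inconsistent unless the between-block degrees vanish.

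## 1. Introduction

Edges in social and economic networks depend on each other, but in large networks the dependence is believed to have a short range. Models with local dependence (Schweinberger and Handcock, 2015) express this belief by dividing the nodes into blocks and letting edges depend on each other within blocks only.

When the blocks are given, inference for these models is well understood. Schweinberger and Stewart (2020) proved consistency, Stewart (2024) obtained minimax rates and normal approximations, and Fischer et al. (2025) studied Stein estimators. When the blocks are unknown, the prevailing strategy is to find them first. Schweinberger (2020) gave conditions under which most block memberships can be recovered. Babkin et al. (2020) proposed a scalable two-step approach, which fits a stochastic block model and then treats the estimated blocks as known. They pointed out that the resulting standard errors ignore the uncertainty about the blocks.

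For stochastic block models with a fixed number of blocks and sufficiently large degrees, that uncertainty is asymptotically negligible (Bickel et al., 2013). Local dependence, however, is motivated by networks with many small blocks. A block of bounded size has a non-vanishing chance of containing a node without within-block edges, and such a node cannot be placed. The memberships are then incidental parameters in the sense of Neyman and Scott (1948), and the existing theory does not say whether the parameters of interest can be estimated at all.

We determine here what it costs not to know the blocks. Each within-block subgraph splits into pieces, which we call cores, that are too dense to be imitated by between-block edges. The cores can be recovered, and the rest of the block structure cannot. The frequencies of the cores are learned at the parametric rate. The way in which cores are linked is learned at a sequence of slower rates, because it is seen against a background of accidental links. Our main result shows that these two sources account for all of the Fisher information, up to a bounded remainder. The exact constant is left open at finitely many critical levels of sparsity, where we obtain the order of the information.

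The closest work concerns subgraphs planted in Bernoulli random graphs. Wee and Mao (2025) found the limiting likelihood ratio for detecting a planted matching, which corresponds to blocks of size two; see also Addario-Berry et al. (2026). Those results compare a planted model with a Bernoulli random graph. We need to compare two planted models, both of which may be nearly singular to every Bernoulli random graph. Lee et al. (2025) found a staircase of recovery thresholds for planted graphs with growing average degree, which excludes unions of small blocks. Gösgens and Dreveton (2025) gave sufficient conditions for weak recovery of small communities.

We borrow three tools: bias-corrected subgraph counts (Chang et al., 2022), orthogonal decompositions (Hoeffding, 1948; Janson, 1994), and principal partitions of graphs (Cunningham, 1985; Narayanan, 1991).

Section 2 describes the models, Section 3 presents the information formula and its consequences, and Section 4 treats estimation. All proofs are in the supplement.

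## 2. Models

Fix $m\ge2$ and a set of block sizes $\mathcal M\subseteq\{0,\dots,m\}$ that contains $m$. Let $\mathcal Y$ be the finite set of unlabeled graphs whose number of nodes lies in $\mathcal M$.

**Definition. Local dependence.** A random graph $X$ with $K$ blocks has distribution $\mathbb P_Q$ if

- its within-block subgraphs are independent draws from a distribution $Q$ on $\mathcal Y$;
- given these, nodes in different blocks are joined independently with probability $p$;
- the nodes are labeled uniformly at random, and the blocks are not observed.

We let $K\to\infty$ with $p=p_K\to0$, and treat $p$ as known until Proposition 2. If $\mathcal M=\{m\}$, the model has $K$ unknown blocks of size $m$. In general the distribution of block sizes is part of $Q$. If $0\in\mathcal M$, the number of non-empty blocks is unknown as well.

**Example 1. Unrestricted dependence.** $Q$ is any distribution on $\mathcal Y$ with positive probabilities. The quantities of interest are expected within-block subgraph counts.

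**Example 2. Edges and transitive edges.** Here $\mathcal M=\{m\}$, and a labeled within-block subgraph $y$ has probability
$$\exp\{\theta_1s_1(y)+\theta_2s_2(y)-\Psi(\theta)\},$$
where $s_1$ counts edges and $s_2$ counts edges that lie in a triangle. This is the model of the large-scale simulations of Babkin et al. (2020), most of which take $p$ of order $1/K$.

*Cores.* Write $v(H)$, $e(H)$ and $\operatorname{aut}(H)$ for the numbers of nodes, edges and automorphisms of a graph $H$. For a partition $P$ of its nodes into $|P|$ parts, let $e_H(P)$ be the number of edges between parts, and put
$$w_H(P)=K^{|P|}\,p^{\,e_H(P)},\qquad Z_H=\max_P\,w_H(P).$$
Thus $w_H(P)$ is the order of the expected number of copies of $H$ that are spread over blocks according to $P$.

**Definition. Cores and links.** A graph $H$ is *cohesive* if $w_H(P)/K\to0$ for all partitions with $|P|\ge2$. The *cores* of a graph are its maximal cohesive subgraphs, and its remaining edges are *links*. We write $r(H)$ and $\ell(H)$ for the numbers of cores and links.

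Single nodes are cohesive, and Lemma 1 shows that the cores partition the nodes. Suppose that $p=\lambda K^{-\alpha}$ with $\lambda,\alpha>0$. The cores of a within-block subgraph are then its connected components if $\alpha>1$, its two-edge-connected components if $\alpha=1$, and its single nodes if $\alpha\le2/m$. A triangle is cohesive if and only if $\alpha>2/3$.

Let $\mathcal H$ be the set of connected graphs with $1,\dots,m$ nodes, and let $\mathcal C\subseteq\mathcal H$ consist of the cohesive ones. For a graph $y$,

- $t_H(y)$ is the number of copies of $H$ in $y$;
- $u_H(y)$ is the number of those copies all of whose cores are cores of $y$;
- $u(y)=(u_C(y))_{C\in\mathcal C}$ is the *census* of cores.

For $\nu:\mathcal Y\to\mathbb R$ we write $t_H(\nu)=\sum_y\nu(y)t_H(y)$, and likewise $u_H(\nu)$ and $u(\nu)$. Let $\Sigma=\Sigma(Q)$ be the covariance matrix of the census under $Q$, and let $\Sigma^+$ be its Moore–Penrose inverse.

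## 3. Likelihood-based inference

The observed-data likelihood is a sum over all block structures. In Section 3.1 we explain which statistics should carry its information, and in Section 3.2 we state that they do.

### 3.1 Fisher information: motivation

A direction is a function $\nu:\mathcal Y\to\mathbb R$ that sums to zero, and $|\nu|$ is its Euclidean norm. Let $I_K(Q;\nu)$ be the Fisher information in $X$ about $s$, at $s=0$, in the model $\mathbb P_{Q+s\nu}$. If the blocks were known, the information would be $K\sum_y\nu(y)^2/Q(y)$.

*Cores.* Most copies of a cohesive graph lie inside a block. We should therefore be able to learn the total census of the $K$ blocks, whose mean has derivative $Ku(\nu)$ and whose covariance matrix is $K\Sigma$.

*Links.* Let $H\in\mathcal H\setminus\mathcal C$ have cores $C_1,\dots,C_r$. The expected number of within-block copies counted by $u_H$ has derivative $Ku_H(\nu)$. These copies are hidden among accidental ones, in which cores from different blocks are linked by between-block edges. The expected number of accidental copies is asymptotically
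$$V_H=\frac{p^{\ell(H)}}{\operatorname{aut}(H)}\prod_{i=1}^r K\operatorname{aut}(C_i)\,u_{C_i}(Q).$$
Treating them as Poisson noise suggests the quadratic form
$$J_K(Q;\nu)=K\,u(\nu)^\top\Sigma^+u(\nu)+\sum_{H\in\mathcal H\setminus\mathcal C}\frac{K^2\,u_H(\nu)^2}{V_H}.\tag{1}$$

*Statistics.* Raw counts do not attain (1), because accidental copies overlap. For a pair of nodes $e$, put $\xi_e=(X_e-p)/(1-p)$. Let $T_H$ be the sum of $\prod_e\xi_e$ over all copies of $H$ in the complete graph on the observed nodes, the product running over the edges of the copy. For $H\in\mathcal H$ define
$$U_H=\sum_{H'}c_{H,H'}\,T_{H'},\qquad c_{H,H'}=\sum_{B\subseteq E(H')}(-1)^{e(H')-|B|}\,u_H\big((V(H'),B)\big),$$
where $H'$ ranges over the connected graphs with at most $m\,r(H)$ nodes. With $U=(U_C)_{C\in\mathcal C}$, let
$$S_K(\nu)=u(\nu)^\top\Sigma^+(U-\mathbb E_QU)+\sum_{H\in\mathcal H\setminus\mathcal C}\frac{Ku_H(\nu)}{V_H}\,(U_H-\mathbb E_QU_H).$$
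The main difficulty is to show that no other function of the graph does better than $S_K(\nu)$.

### 3.2 Fisher information: theoretical results

We first state what the theory says about Example 2, and then give the general results.

**Theorem 1.** *Consider Example 2 with $m\ge4$, with $\theta$ in the interior of a compact set $\Theta\subset\mathbb R^2$, and with $p=\lambda K^{-\alpha}$. Let $\alpha_m=(m-1)/\{\binom m2-1\}$.*

*(a) If $\alpha<\alpha_m$, no estimator is $\sqrt K$-consistent uniformly on a neighborhood of $\theta$.*

*(b) If $\alpha>\alpha_m$, the estimator of Section 4 is $\sqrt K$-consistent and asymptotically normal. It is asymptotically efficient for all but finitely many such $\alpha$.*

*(c) The Fisher information matrix per block converges to its value under known blocks if and only if $\alpha>1$.*

The general results use the following conditions.

- **[C.1]** $Q$ ranges over a compact set $\mathcal Q$ of distributions on $\mathcal Y$ with positive probabilities.
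- **[C.2]** $0<p\to0$, and $K^ap^b$ converges in $[0,\infty]$ for all positive integers $a,b$.
- **[C.3]** The limit in [C.2] is $0$ or $\infty$ whenever $a\le m-1$ and $b\le\binom m2$.

Condition [C.1] places no restriction on the form of the dependence within blocks. Every positive sequence $p\to0$ satisfies [C.2] along a subsequence. If $p=\lambda K^{-\alpha}$, then [C.2] always holds, and [C.3] excludes finitely many values of $\alpha$, which we call *critical*. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $m$, $\mathcal Q$ and the sequence $p$.

**Theorem 2.** *Assume [C.1] and [C.2]. For all large $K$, all $Q\in\mathcal Q$ and all directions $\nu$,*
$$I_K(Q;\nu)+|\nu|^2\;\asymp\;J_K(Q;\nu)+|\nu|^2\;\asymp\;\sum_{H\in\mathcal H}\frac{K^2\,t_H(\nu)^2}{Z_H}+|\nu|^2.$$
*If [C.3] holds as well, then, uniformly in $Q$ and $\nu$,*
$$\sqrt{I_K(Q;\nu)}=(1+o(1))\sqrt{J_K(Q;\nu)}+O(|\nu|).$$

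The remainder matters only in directions in which the information stays bounded, and in those directions consistent estimation is impossible. In all other directions, (1) is asymptotically exact under [C.3], even though its terms grow at different rates. The next result gives the corresponding approximation of the likelihood.

**Theorem 3.** *Assume [C.1]–[C.3] and fix $Q$. Let $\nu_K\to0$ be directions with $J_K(Q;\nu_K)\to\tau^2<\infty$. Then, under $\mathbb P_Q$,*
$$\log\frac{\mathbb P_{Q+\nu_K}(X)}{\mathbb P_Q(X)}=S_K(\nu_K)-\frac{\tau^2}2+o_P(1),\qquad S_K(\nu_K)\xrightarrow{d}N(0,\tau^2).$$

The following two consequences of Theorem 2 include the critical rates.

**Corollary 1.** *Assume [C.1] and [C.2], and let $\mathcal Q$ have non-empty interior. For every $H\in\mathcal H$ with at least one edge,*
$$\inf_{\hat t}\,\sup_{Q\in\mathcal Q}\,\mathbb E_Q\big(\hat t-t_H(Q)\big)^2\asymp\min\{1,\,Z_H/K^2\}.$$

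For $p=\lambda K^{-\alpha}$ and $v$ nodes, this gives the following thresholds.

| $H$ | Order of $Z_H/K^2$ | Parametric rate iff | Consistency iff |
|---|---|---|---|
| Tree | $\max\{K^{-1},K^{v-2}p^{v-1}\}$ | $\alpha\ge1$ | $\alpha>(v-2)/(v-1)$ |
| Cycle | $\max\{K^{-1},K^{v-2}p^{v}\}$ | $\alpha\ge(v-1)/v$ | $\alpha>(v-2)/v$ |
| Complete graph | $\max\{K^{-1},K^{v-2}p^{\binom v2}\}$ | $\alpha\ge2/v$ | $\alpha>(v-2)/\binom v2$ |

For $2/3\le\alpha<1$, the expected number of triangles per block can thus be estimated at the parametric rate, whereas the expected number of edges cannot.

**Corollary 2.** *Assume [C.1] and [C.2], and fix $Q$ and $\nu$. Then $I_K(Q;\nu)/K\to\sum_y\nu(y)^2/Q(y)$ if and only if the within-block score $\nu(y)/Q(y)$ is an affine function of the census $u(y)$.*

## 4. Estimation without blocks

We first describe the limits of the two steps of the two-step approach, and then give an alternative.

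*Estimating the blocks.* Call a pair of nodes *bound* if both lie in the same core of a within-block subgraph.

**Theorem 4.** *Assume [C.1]–[C.3].*

*(a) The rule that reports all pairs lying in a common cohesive subgraph of $X$ with at most $m$ nodes reports every bound pair, and $o(K)$ other pairs in expectation.*

*(b) Any rule that reports $O(K)$ pairs in expectation reports, in expectation, only $o(K)$ pairs that share a block but are not bound.*

*Estimating parameters from estimated blocks.* We consider an idealized two-step estimator, which is told the block sizes and solves both steps exactly. Let $\mathcal M=\{m\}$, and let $Q_\theta$ be a canonical exponential family whose sufficient statistics include the number of edges.

Step 1 maximizes, over all partitions into $K$ blocks of size $m$, the likelihood of a stochastic block model with a common within-block edge probability larger than $p$. Equivalently, it maximizes the number of within-block edges. Step 2 computes the maximum likelihood estimator $\check\theta$ given that partition.

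**Proposition 1.** *Suppose that $K^{3/2}p\to\infty$. There is a constant $c>0$ such that, with probability tending to one, either $\check\theta$ does not exist or $|\check\theta-\theta|\ge c\min\{1,Kp\}$.*

The two-step estimator is therefore inconsistent for $\alpha\le1$. For $1<\alpha<3/2$ it misses the parametric rate, although in Example 2 no information is lost in that range.

*A block-free estimator.* Let $\theta\mapsto Q_\theta$ be any model with positive probabilities that is continuously differentiable on a neighborhood of a compact set $\Theta\subset\mathbb R^d$. Let $D(\theta)$ be the Jacobian of $\mu(\theta)=u(Q_\theta)$, and put
$$\mathcal I(\theta)=D(\theta)^\top\,\Sigma(Q_\theta)^+\,D(\theta),\qquad\mu_p(\theta)=\mathbb E_\theta U/K.$$
The vector $\mu_p(\theta)$ is the expectation of $U$ evaluated on a single block.

> **Block-free estimation approach.**
>
> 1. Compute $U$, and let $\tilde\theta$ minimize $|U/K-\mu_p(\theta)|$ over $\Theta$.
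> 2. Put $\hat\theta=\tilde\theta+\mathcal I(\tilde\theta)^{-1}D(\tilde\theta)^\top\Sigma(Q_{\tilde\theta})^+\{U/K-\mu_p(\tilde\theta)\}$.

The statistic $U$ involves subgraphs with at most $m$ nodes, so it can be computed with $O(K^m)$ operations.

**Theorem 5.** *Assume [C.2], and let $\theta$ be an interior point of $\Theta$.*

*(a) If $\mu$ is one-to-one on $\Theta$ and $D(\theta)$ has rank $d$, then $\sqrt K(\hat\theta-\theta)\xrightarrow{d}N(0,\mathcal I(\theta)^{-1})$.*

*(b) If [C.3] holds, the model is locally asymptotically normal at rate $\sqrt K$ with information $\mathcal I(\theta)$. If the assumptions of (a) also hold, $\hat\theta$ is regular and asymptotically efficient.*

Standard errors based on $K^{-1}\mathcal I(\hat\theta)^{-1}$ therefore account for the unknown blocks. Once the class $\mathcal C$ is specified, the value of $p$ need not be known.

**Proposition 2.** *If $Kp\not\to0$, let $\hat p$ be the edge density of $X$. If $Kp\to0$, let $\hat p$ be the real zero of smallest modulus of $x\mapsto\sum\prod_e(X_e-x)$, where the sum runs over all stars with $m$ edges in the complete graph. Replacing $p$ by $\hat p$ in $U$ and $\mu_p$ changes $\hat\theta$ by $o_P(K^{-1/2})$, under the assumptions of Theorem 5(a).*

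## 5. Discussion

With many small blocks, the information about local dependence is carried by subgraph counts, and estimating the blocks first can introduce bias. Two problems remain open.

First, at critical rates, including $p\asymp1/K$, we know the order of the information, whether information is lost, and an asymptotically normal estimator. We do not know the exact information, to which links then contribute at the same order as cores.

Second, our constants depend on $m$ and on the smallest probability under $Q$, and blocks of growing size are not covered. In particular, the constant in Proposition 1 can be very small for large dense blocks, so the proposition does not conflict with the favorable simulations of Babkin et al. (2020).

---

## Supplement: Proofs of theoretical results

The proofs rest on four lemmas and two propositions. Proposition 3 computes the information in the statistics $U_H$, and Proposition 4 bounds the information in an arbitrary statistic. Throughout, [C.1] and [C.2] hold and $K$ is large. We write $\varnothing_s$ for the edgeless graph on $s$ nodes, and $y^\circ$ for $y$ padded with isolated nodes to $m$ nodes.

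*A representation.* Let $\Lambda$ be the Markov matrix on $\mathcal Y$ that adds each absent edge independently with probability $p$. Since $\Lambda=\mathrm{Id}+O(p)$, the vector $q=Q\Lambda^{-1}$ is a distribution with $q/Q=1+O(p)$. A direction $\nu$ at $Q$ corresponds to the direction $\nu'=\nu\Lambda^{-1}$ at $q$.

Fix a labeled representative of each member of $\mathcal Y$. Let $Y=Y_1\sqcup\dots\sqcup Y_K$ with $Y_k$ independent draws from $q$, and let $W$ be a Bernoulli$(p)$ graph on all pairs of nodes of $Y$. Up to labeling, $X=Y\cup W$ has distribution $\mathbb P_Q$. The labels carry no information about $Q$, so we may restrict attention to isomorphism-invariant statistics $f$. We extend them arbitrarily to all finite graphs.

Put $h(y)=\mathbb Ef(y\cup W)$. For a set $F$ of non-adjacent pairs in $y$, let
$$\Delta_Fh(y)=\sum_{B\subseteq F}(-1)^{|F\setminus B|}h(y\cup B),\qquad\text{so that}\qquad h(y\cup F)=\sum_{B\subseteq F}\Delta_Bh(y).$$
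Given $Y$, the products $\xi_F=\prod_{e\in F}\xi_e$ over sets of non-adjacent pairs form an orthogonal basis, with $\mathbb E\xi_F^2=\rho^{|F|}$ and $\rho=p/(1-p)$. Forcing a pair $e$ to be an edge sets $\xi_e=1$, which identifies the coefficient of $\xi_F$ as $\Delta_Fh(Y)$. Hence
$$f=\sum_F\Delta_Fh(Y)\,\xi_F,\qquad\operatorname{Var}f=\operatorname{Var}h(Y)+\mathbb E\sum_{F\ne\emptyset}\rho^{|F|}\{\Delta_Fh(Y)\}^2.\tag{2}$$
If $f=T_H$, then $h=t_H$, and $\Delta_Ft_H(Y)$ is the number of copies of $H$ in $Y\cup F$ that contain $F$.

We also use the following identity for arbitrary edge weights $x_e$:
$$\sum_{\text{copies of }H}\prod_e(a+bx_e)=\sum_{A\subseteq E(H)}\omega_A\,a^{|A|}b^{e(H)-|A|}\sum_{\text{copies of }H-A}\prod_ex_e.\tag{3}$$
Here $H-A$ keeps all nodes of $H$, and $\omega_A=\operatorname{aut}(H-A)/\operatorname{aut}(H)$. Note that $Z_H\ge p^{|A|}Z_{H-A}$, and that $Z_H\ge K^k$ if $H$ has $k$ components.

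**Lemma 1.** *Let $H$ be a fixed graph.*

*(a) The cores are connected induced subgraphs whose node sets form a partition $P^*$, and $w_H(P^*)\asymp Z_H$.*

*(b) If $P$ splits a cohesive subgraph, then $w_H(P)=o(Z_H)$.*

*(c) For any $b$ links among $j\ge2$ cores, $K^{j-1}p^b$ is bounded away from zero. If [C.3] holds and $v(H)\le m$, then $K^{j-1}p^b\to\infty$, and $w_H(P)=o(Z_H)$ for all $P\ne P^*$.*

*Proof.* If $P$ splits a cohesive subgraph, merging the parts that meet it multiplies $w_H$ by a factor tending to infinity. This proves (b).

By [C.2], all ratios of weights converge in $[0,\infty]$. Among the partitions whose weight has the largest order, let $P^*$ have the most parts. By (b), it splits no cohesive subgraph. Each of its parts induces a cohesive graph, since otherwise that part could be refined without lowering the order of the weight. Cohesive graphs are connected, because the partition into components cuts no edge. This proves (a).

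Merging $j$ cores divides $w_H(P^*)$ by $K^{j-1}p^{b'}$, where $b'\ge b$ is the number of all links among them. This factor is bounded away from zero by (a), and under [C.3] it tends to infinity. Every $P\ne P^*$ either splits a core or arises by merging cores, which completes (c). ∎

**Lemma 2.** *If $H$ has $k$ components, then $\mathbb ET_H^2\lesssim K^kZ_H$. If $H$ is connected, then $\operatorname{Var}T_H\lesssim Z_H$.*

*Proof.* We have $t_H(Y)^2\lesssim K^{2k}\le K^kZ_H$. For connected $H$, $t_H(Y)$ is a sum of $K$ independent bounded terms.

Let $F\neq\emptyset$ touch $r$ blocks, and consider copies of $H$ in $Y\cup F$ that contain $F$. There are $O(K^j)$ such copies with $j$ components outside the touched blocks, and $j\le k-1$. Any such copy yields a partition of $H$ into $r+j$ parts that cuts at most $|F|$ edges, so $K^{r+j}p^{|F|}\le Z_H$. There are $O(K^r)$ sets $F$ of a given size touching $r$ blocks. The last term in (2) is thus at most a constant times a finite sum of terms $K^rp^{|F|}K^{2j}\le K^{k-1}Z_H$. ∎

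**Lemma 3.** *Let $H\in\mathcal H$.*

*(a) We have $u_H(y)=\sum_{H'}c_{H,H'}t_{H'}(y)$ if all components of $y$ have at most $m\,r(H)$ nodes. If $c_{H,H'}\ne0$, then $H'$ is the union of a copy $H_0$ of $H$ and of cohesive graphs $R_1,\dots,R_j$ that meet $H_0$, and $Z_{H'}\lesssim Z_H$.*

*(b) $J_K(Q;\nu)\asymp\sum_{H\in\mathcal H}K^2t_H(\nu)^2/Z_H$.*

*(c) $\sqrt{J_K(Q;\nu-\nu')}\lesssim\sqrt p\,\{\sqrt{J_K(Q;\nu')}+|\nu|\}$.*

*Proof.* (a) The identity is Möbius inversion over edge sets. Disconnected edge sets have coefficient zero because $u_H$ is additive over components.

The indicator that a copy $H_0$ is counted by $u_H(y)$ equals
$$1\{H_0\subseteq y\}\prod_R(1-1\{R\subseteq y\}),$$
where $R$ ranges over the cohesive graphs on nodes of $y$ that strictly contain a core of $H_0$. Expanding the product gives the form of $H'$, because multilinear expansions are unique. The partition of $H'$ into cores splits no $R_i$, so each of its parts meets $H_0$. Its weight is therefore at most the weight of its restriction to $H_0$, which is at most $Z_H$.

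(b) The null space of $\Sigma$ consists of the vectors $a$ for which $a^\top u(y)$ is constant. It does not depend on $Q$ and is orthogonal to $u(\nu)$. Moreover $Z_C\asymp K$ for $C\in\mathcal C$, and $V_H\asymp Z_H$ by Lemma 1(a). Hence $J_K\asymp\sum_HK^2u_H(\nu)^2/Z_H$.

The matrix $(c_{H,H'})_{H,H'\in\mathcal H}$ is triangular with unit diagonal when $\mathcal H$ is ordered by the number of edges. By (a), both this matrix and its inverse are supported on pairs with $Z_{H'}\lesssim Z_H$. This proves (b).

(c) By (3),
$$t_H(\nu)=\sum_A\omega_A\,p^{|A|}(1-p)^{e(H)-|A|}\,t_{H-A}(\nu').\tag{4}$$
Since $Z_H\ge p^{|A|}Z_{H-A}$, it follows that
$$\frac{K^2t_H(\nu-\nu')^2}{Z_H}\lesssim p\sum_A\frac{K^2t_{H-A}(\nu')^2}{Z_{H-A}}.$$
The terms with $H-A$ disconnected are $O(|\nu|^2)$. Now apply (b). ∎

For $H\in\mathcal H\setminus\mathcal C$, let $\mathcal F_H(Y)$ be the family of link sets of those copies of $H$ in the complete graph whose cores are cores of $Y$ in distinct blocks. A link set determines its copy, so the families for different $H$ are disjoint. Counting embeddings of the cores gives
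$$p^{\ell(H)}\,\mathbb E|\mathcal F_H(Y)|=(1+o(1))V_H.\tag{5}$$

**Proposition 3.** *For $H\in\mathcal H$ we have $\mathbb EU_H=Ku_H(q)$ and $\operatorname{Var}U_H\lesssim Z_H$. For $C\in\mathcal C$,*
$$U_C=\sum_ku_C(Y_k)+o_{L^2}(\sqrt K).$$
*If [C.3] holds and $H\notin\mathcal C$, then*
$$U_H-\mathbb EU_H=\sum_{F\in\mathcal F_H(Y)}\xi_F+o_{L^2}(\sqrt{Z_H}).$$
*Consequently $\operatorname{Var}S_K(\nu)\lesssim J_K(Q;\nu)$, and under [C.3], $\operatorname{Var}S_K(\nu)=(1+o(1))J_K(Q;\nu)$.*

*Proof.* Apply (2) to $f=U_H$, for which $h=\sum_{H'}c_{H,H'}t_{H'}$. By Lemma 3(a), $h(Y)=\sum_ku_H(Y_k)$. The variance bound follows from Lemmas 2 and 3(a).

The coefficients $\Delta_Fh(Y)$ with $F\ne\emptyset$ are bounded. If one is non-zero, then some $H'=H_0\cup R_1\cup\dots\cup R_j$ as in Lemma 3(a) lies in $Y\cup F$ and contains $F$. Let $F$ touch $r$ blocks. These induce a partition $P$ of $H'$ with $r$ parts, and $K^rp^{|F|}\le w_{H'}(P)$. The sets $F$ with given $r$ and $|F|$ contribute $O(K^rp^{|F|})$ to the variance.

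If $P$ splits some $R_i$ or a core of $H_0$, this contribution is $o(Z_H)$ by Lemma 1(b). Otherwise every part meets $H_0$. For cohesive $H$ this forces $r=1$, and the contribution is $O(Kp)=o(K)$. This proves the first expansion.

Now let $H\notin\mathcal C$ and assume [C.3]. By Lemma 1(c) and $p\to0$, the contribution is $o(Z_H)$ unless the cores of $H_0$ lie in distinct blocks and $F$ is exactly the link set of $H_0$. All members of $\mathcal F_H(Y)$ are of this kind. We compute the coefficient of such a set $F$.

It touches $r(H)$ blocks, so Lemma 3(a) gives $\Delta_Fh(Y)=\Delta_Fu_H(Y)$. No cohesive subgraph of $Y\cup F$ meets $j\ge2$ blocks, because its partition by blocks would cut only links among $j$ cores of $H_0$, contrary to Lemma 1(c). Hence $Y\cup B$ has the same cores as $Y$ for all $B\subseteq F$.

It follows that $\Delta_Fu_H(Y)$ counts the copies of $H$ in $Y\cup F$ that contain $F$ and whose cores are cores of $Y$. As $|F|=\ell(H)$, the link set of such a copy is $F$. The coefficient is therefore $1\{F\in\mathcal F_H(Y)\}$. Since $\operatorname{Var}h(Y)=O(K)=o(Z_H)$, the second expansion follows.

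The leading terms of $U$ and of the different $U_H$ are uncorrelated. Their variances are $(1+o(1))K\Sigma$ and, by (5), $(1+o(1))V_H$. This gives the variance of $S_K(\nu)$. ∎

We turn to an arbitrary statistic $f$ with $\operatorname{Var}f=1$. The idea is that $f$ cannot tell how a graph is cut into blocks. Its response to a within-block edge must therefore match its response to a between-block edge, and (2) limits the latter. Let $L=m^2$, and put
$$\sigma^2=1-\operatorname{Var}h(Y),\qquad g(y)=\mathbb E\,h(y\sqcup Y_{L+1}\sqcup\dots\sqcup Y_K),\qquad g_1(y)=\mathbb E[f\mid Y_1=y]-\mathbb Ef.$$
The function $g$ is defined on all finite graphs and is invariant under isomorphisms. All bounds below are uniform in $f$.

**Lemma 4.** *Let $y=y_1\sqcup\dots\sqcup y_L$ with $y_j\in\mathcal Y$.*

*(a) $g(y)=\mathbb Ef+\sum_jg_1(y_j)+O(1/K)$, and $K\,\mathbb Eg_1(Y_1)^2\le1-\sigma^2$.*

*(b) Let $F\ne\emptyset$ be a set of between-block pairs that touches exactly the blocks $1,\dots,r$. Put $w=K^rp^{|F|}$ and $\psi_0=\mathbb E[\Delta_Fh(Y)\mid Y_1=y_1,\dots,Y_r=y_r]$. Then*
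$$|\psi_0|\lesssim\sigma w^{-1/2},\qquad|\Delta_Fg(y)-\psi_0|\lesssim\sigma(Kw)^{-1/2}.$$

*Proof.* Let $\psi$ be a symmetric function of $N$ independent draws from $q$, with Hoeffding components $\psi_j$. Orthogonality gives $\binom Nj\mathbb E\psi_j^2\le\mathbb E\psi^2$. Since the probabilities under $q$ are bounded below,
$$\max|\psi_j|\lesssim N^{-j/2}(\mathbb E\psi^2)^{1/2}\qquad(j\le L).\tag{6}$$
The conditional expectation of $\psi$ given some of the draws is the sum of the components indexed by subsets of those draws. Taking $\psi=h(Y)-\mathbb Ef$ proves (a).

For (b), take $\psi=\Delta_Fh(y_1\sqcup\dots\sqcup y_r\sqcup Y_{r+1}\sqcup\dots\sqcup Y_K)$. The set $F$ has $\binom Kr$ distinct translates to other $r$-sets of blocks. Each contributes at least $p^{|F|}\prod_iq(y_i)\,\mathbb E\psi^2$ to the last term of (2), which equals $\sigma^2$. Hence $\mathbb E\psi^2\lesssim\sigma^2/w$, and (6) applies. ∎

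For a graph $x$ with at most $Lm$ nodes, let $\gamma(x)$ be the value of $g$ at $x$ padded with isolated nodes to $Lm$ nodes. Suppose that $x$ is a disjoint union of at most $L$ pieces with at most $m$ nodes each. Let $F\ne\emptyset$ consist of pairs joining different pieces, and let $x'$ be the union of the $r$ pieces that $F$ touches. Placing each piece in its own block of size $m$, we obtain from Lemma 4(b), with $w=K^rp^{|F|}$,
$$|\Delta_F\gamma(x)|\lesssim\sigma w^{-1/2},\qquad|\Delta_F\gamma(x)-\Delta_F\gamma(x')|\lesssim(Kw)^{-1/2}.\tag{7}$$

**Proposition 4.** *There are numbers $\beta_0$ and $\beta_H$, $H\in\mathcal H$, with the following properties.*

*(a) For all $y\in\mathcal Y$,*
$$g_1(y)=\beta_0+\sum_{H\in\mathcal H}\beta_Hu_H(y)+O(1/K),$$
*and $|\beta_H|\lesssim\sigma Z_H^{-1/2}$ for $H\notin\mathcal C$.*

*(b) With $\beta=(\beta_C)_{C\in\mathcal C}$, the quantity $K\beta^\top\Sigma\beta+\sum_{H\notin\mathcal C}V_H\beta_H^2$ is bounded. Under [C.3] it is at most $1+o(1)$.*

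*Proof.* For $H\notin\mathcal C$ with link set $F$, define $\beta_H=\Delta_F\gamma(H-F)$. The bound on $\beta_H$ follows from (7) and Lemma 1(a).

*Block sizes.* Put $d(s)=g_1(\varnothing_s)-g_1(\varnothing_m)$ for $s\in\mathcal M$. Starting from $L$ blocks $\varnothing_m$, we obtain the same graph by replacing $m-s'$ of them by $\varnothing_s$ as by replacing $m-s$ of them by $\varnothing_{s'}$. By Lemma 4(a),
$$(m-s')d(s)=(m-s)d(s')+O(1/K).$$
Thus $d(s)=\kappa(s-m)+O(1/K)$ for some $\kappa$, where we take $\kappa=0$ if $\mathcal M=\{m\}$. Since $y\sqcup\varnothing_m\cong y^\circ\sqcup\varnothing_{v(y)}$, Lemma 4(a) also gives
$$g_1(y)=g_1(y^\circ)+d(v(y))+O(1/K)=\text{constant}+\gamma(y)+\kappa\,v(y)+O(1/K).$$

*Expansion over links.* Let $y_0$ be $y$ with its links removed. Then $\gamma(y)=\sum_B\Delta_B\gamma(y_0)$, where $B$ ranges over the sets of links of $y$.

For $B=\emptyset$, place each core in its own block. Lemma 4(a) shows that $\gamma(y_0)$ equals $\gamma(\varnothing_0)+\sum_Cu_C(y)\{\gamma(C)-\gamma(\varnothing_0)\}$ up to $O(1/K)$. Accordingly, define $\beta_C=\gamma(C)-\gamma(\varnothing_0)+\kappa\,v(C)$.

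For $B\ne\emptyset$, let $H_B$ be the union of $B$ and the cores that it touches. These are also the cores of $H_B$, so (7) applies with $w\asymp Z_{H_B}$. If $H_B$ is disconnected, then $w\gtrsim K^2$ and the term is $O(1/K)$. If $H_B$ is connected, then $w\gtrsim K$ and the term is $\beta_{H_B}+O(1/K)$. Exactly $u_H(y)$ sets $B$ have $H_B\cong H$. This proves (a).

*Contribution of cores.* By (a) and Lemma 4(a), $K\beta^\top\Sigma\beta$ is bounded. So is $V_H\beta_H^2$, since $V_H\asymp Z_H$. Assume [C.3] from now on. Then $\sqrt K\beta_H\to0$ for $H\notin\mathcal C$, and therefore
$$K\beta^\top\Sigma\beta\le1-\sigma^2+o(1).\tag{8}$$

*Contribution of links.* Let $F\in\mathcal F_H(Y)$ join the cores $C_1,\dots,C_r$ of blocks $y_1,\dots,y_r$, and let $\psi_0$ be as in Lemma 4(b). Here $w\asymp Z_H$. We claim that
$$\psi_0=\beta_H+o(Z_H^{-1/2}).\tag{9}$$
Fill the other $L-r\ge r$ blocks with $\varnothing_m$, and recut $y_i\sqcup\varnothing_m$ as $y_i^\circ\sqcup\varnothing_{v(y_i)}$ for $i\le r$. Lemma 4(b), applied before and after recutting, gives
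$$\psi_0=\Delta_F\gamma(y_1\sqcup\dots\sqcup y_r)+O((Kw)^{-1/2}).$$
Let $x$ be the disjoint union of all cores of $y_1,\dots,y_r$, of which there are at most $L$. Then
$$\Delta_F\gamma(y_1\sqcup\dots\sqcup y_r)=\sum_B\Delta_{F\cup B}\gamma(x),$$
where $B=B_1\cup\dots\cup B_r$ and $B_i$ is a set of links of $y_i$.

By (7), the term with $B=\emptyset$ is $\beta_H+O((Kw)^{-1/2})$. For $B\neq\emptyset$, let $a_i$ be the number of cores other than $C_i$ that $B_i$ touches. The weight of $F\cup B$ in (7) is $w\prod_iK^{a_i}p^{|B_i|}$. If $B_i\ne\emptyset$, it consists of links among $a_i+1\ge2$ cores, so $K^{a_i}p^{|B_i|}\to\infty$ by Lemma 1(c). These terms are thus $o(w^{-1/2})$, which proves (9).

Whether $F\in\mathcal F_H(Y)$ depends only on the blocks that $F$ touches. Keep only the sets $F\in\bigcup_H\mathcal F_H(Y)$ in (2), and apply Jensen's inequality conditionally on the touched blocks. By (5) and (9),
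$$\sigma^2\ge\sum_{H\notin\mathcal C}V_H\beta_H^2-o(1).$$
Adding (8) proves (b). ∎

We can now prove the results of Sections 3 and 4.

**Proof of Theorem 2.** Let $\dot f$ be the derivative of $\mathbb E_{Q+s\nu}f$ at $s=0$. Then $I_K(Q;\nu)$ is the maximum of $\dot f^2/\operatorname{Var}f$ over all non-constant statistics, and the score attains it.

*Lower bound.* For $f=S_K(\nu')$, Proposition 3 gives $\dot f=J_K(Q;\nu')$. Hence $I_K(Q;\nu)\gtrsim J_K(Q;\nu')$, and under [C.3], $I_K(Q;\nu)\ge(1-o(1))J_K(Q;\nu')$.

*Upper bound.* If $\operatorname{Var}f=1$, Proposition 4(a) gives
$$\dot f=K\sum_y\nu'(y)g_1(y)=K\sum_H\beta_Hu_H(\nu')+O(|\nu|).$$
Since $u(\nu')$ lies in the range of $\Sigma$, the Cauchy–Schwarz inequality yields
$$|\dot f|\le\Big(K\beta^\top\Sigma\beta+\sum_{H\notin\mathcal C}V_H\beta_H^2\Big)^{1/2}\sqrt{J_K(Q;\nu')}+O(|\nu|).$$
The first factor is controlled by Proposition 4(b).

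*Conclusion.* Because $\sqrt{J_K}$ is a seminorm, Lemma 3(c) allows us to replace $\nu'$ by $\nu$ in both bounds. Lemma 3(b) gives the expression in terms of $t_H$. ∎

**Proof of Theorem 3.** Write $\mathbb P_s=\mathbb P_{Q+s\nu_K}$ and $S=S_K(\nu_K)$, and let $\zeta_s$ be the score with respect to $s$. Since $\nu_K\to0$, the forms $J_K(Q+s\nu_K;\cdot)$ and $J_K(Q;\cdot)$ agree up to a factor $1+o(1)$. The following statements therefore hold uniformly for bounded $s$:

- $\mathbb E_s\zeta_s^2\to\tau^2$, by Theorem 2;
- $\operatorname{Var}_sS\to\tau^2$, by Proposition 3;
- $\mathbb E_s\zeta_sS=\frac d{ds}\mathbb E_sS\to\tau^2$, and hence $\mathbb E_sS\to s\tau^2$, by Proposition 3 and Lemma 3(c).

Together they give $\mathbb E_s(\zeta_s-S+s\tau^2)^2\to0$.

The function $\pi_s(x)=\mathbb P_s(x)\exp\{-sS(x)+s^2\tau^2/2\}$ has derivative $\pi_s\,(\zeta_s-S+s\tau^2)$ in $s$. Integrating shows that, for fixed $s$ and $M$,
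$$\sum_{x:\,|S(x)|\le M}|\pi_s(x)-\mathbb P_0(x)|\to0.\tag{10}$$
As $S$ is tight, (10) with $s=1$ gives the expansion of the loglikelihood ratio.

By (10) we also have
$$\mathbb E_0\big[e^{sS-s^2\tau^2/2}\,1\{|S|\le M\}\big]=\mathbb P_s(|S|\le M)+o(1).$$
Pass to a subsequence along which $S$ converges in distribution to some $S_\infty$, and then let $M\to\infty$. Tightness under $\mathbb P_s$ gives $\mathbb Ee^{sS_\infty}=e^{s^2\tau^2/2}$ for all $s$. Thus $S_\infty$ is $N(0,\tau^2)$. ∎

We next use the standard bound on the Hellinger distance,
$$\Big\{\sum_x\big(\sqrt{\mathbb P_{Q+\nu}(x)}-\sqrt{\mathbb P_Q(x)}\big)^2\Big\}^{1/2}\le\frac12\sup_{0\le s\le1}\sqrt{I_K(Q+s\nu;\nu)}.\tag{11}$$

**Proof of Corollary 1.** *Upper bound.* Identity (4) holds with $(Q,q)$ in place of $(\nu,\nu')$. In it, replace $t_{H-A}(q)$ by $T_{H-A}/K$ when $H-A$ is connected, and by zero otherwise. By Lemma 2, the resulting estimator has variance $\lesssim\sum_Ap^{2|A|}Z_{H-A}/K^2\lesssim Z_H/K^2$. Each omitted term has square $\lesssim p^{2|A|}\le Z_H/K^2$. A constant estimator has bounded risk.

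*Lower bound.* Let $\nu=\sum_{B\subseteq E(H)}(-1)^{e(H)-|B|}\delta_{(V(H),B)^\circ}$, where $\delta$ denotes a point mass. By inclusion–exclusion, $t_H(\nu)=1$, and $t_{H'}(\nu)=0$ for all other $H'\in\mathcal H$. Theorem 2 gives $I_K(\cdot\,;\nu)\lesssim1+K^2/Z_H$.

Take an interior point $Q$ of $\mathcal Q$, and let $\epsilon$ be a small constant times $\min\{1,\sqrt{Z_H}/K\}$. By (11), the total variation distance between $\mathbb P_Q$ and $\mathbb P_{Q+\epsilon\nu}$ is at most $1/2$, while their values of $t_H$ differ by $\epsilon$. The two-point method gives risk $\gtrsim\epsilon^2$. ∎

**Proof of Corollary 2.** Let $i=\sum_y\nu(y)^2/Q(y)$; we may assume $i>0$. Revealing the blocks cannot decrease information, so $I_K\le Ki$.

Proposition 3, applied to the statistic $u(\nu)^\top\Sigma^+U$, gives $\liminf I_K/K\ge u(\nu)^\top\Sigma^+u(\nu)$. The right-hand side is the variance of the projection of $\nu/Q$ onto the affine functions of the census. This proves sufficiency.

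Conversely, suppose that $I_K/K\to i$, and let $f$ be the score scaled to unit variance. By the Cauchy–Schwarz inequality and Lemma 4(a),
$$\sqrt{I_K/K}=\sqrt K\sum_y\nu'(y)g_1(y)\le\sqrt{1-\sigma^2}\,\sqrt{i+o(1)}.$$
Hence $\sigma\to0$, and equality holds in the limit, so $\sqrt Kg_1$ converges to a positive multiple of $\nu/Q$. By Proposition 4(a), $\sqrt K\beta_H\to0$ for $H\notin\mathcal C$. Thus $\sqrt Kg_1$ is within $o(1)$ of the affine functions of the census, and these form a closed set. ∎

**Proof of Theorem 4.** (a) Every bound pair is reported. Any other reported pair lies in a cohesive subgraph $R$ that meets at least two blocks. The expected number of such subgraphs is at most a constant times a sum of terms $w_R(P)$ with $|P|\ge2$, each of which is $o(K)$.

(b) Let $\phi(X,i,j)\in[0,1]$ be the probability that the pair $\{i,j\}$ is reported, averaged over the random labeling. It is invariant under isomorphisms of graphs with two marked nodes. In expectation only $O(Kp)$ blocks differ between $X$ and $Y$, so we may work with the cores of $Y$.

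Fix $y\in\mathcal Y$ with cores $C_1,\dots,C_r$ and link set $F$, and fix nodes $i\in C_1$ and $j\in C_2$. It suffices to show that $\mathbb E[\phi\mid Y_1=y]\to0$. By (6), conditioning on a bounded number of further blocks changes expectations of this kind by $O(K^{-1/2})$. The union of $y$ and $r$ copies of $\varnothing_m$ is isomorphic to $\{(C_1^\circ\sqcup\dots\sqcup C_r^\circ)\cup F\}\sqcup\varnothing_{v(y)}$. It therefore suffices to show that
$$a=\mathbb E[\phi\mid Y_1=C_1^\circ,\dots,Y_r=C_r^\circ,\ F\subseteq W]\to0.$$

Let $\mathbb E'$ denote expectation given only $Y_1=C_1^\circ$ and $Y_2=C_2^\circ$. There are $K(K-1)$ ordered pairs of blocks and $O(K)$ reported pairs, so $\mathbb E'\phi\lesssim1/K$.

Let $N$ count the tuples of $r-2$ further blocks that equal $C_3^\circ,\dots,C_r^\circ$ and for which the corresponding translate of $F$ lies in $W$. Then $\mathbb E'N\asymp K^{r-2}p^{|F|}$, and $\mathbb E'[\phi N]=a\,\mathbb E'N$ by symmetry. If two tuples share $s-2$ blocks, their translates share at most $b$ pairs, where $b$ is the number of links among some $s\ge2$ cores of $y$. Hence, by Lemma 1(c),
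$$\frac{\mathbb E'N^2}{(\mathbb E'N)^2}\lesssim\max_{s,b}\frac K{K^{s-1}p^b}=o(K).$$
The Cauchy–Schwarz inequality gives $a^2\le\mathbb E'\phi\cdot\mathbb E'N^2/(\mathbb E'N)^2\to0$. ∎

**Proof of Proposition 1.** With probability tending to one, $N\asymp K$ blocks have no within-block edges. Any two of them are joined by an edge with probability at least $p_0=\min\{p,1/N\}$, independently across pairs.

In a Bernoulli$(p_0)$ graph on $N$ nodes, the number of isolated edges has mean of order $N^2p_0\to\infty$ and variance of at most that order. With probability tending to one there are therefore $\gtrsim K\min\{1,Kp\}$ disjoint pairs of edgeless blocks that are joined by an edge. Within each pair, exchanging two nodes brings that edge inside a block and loses no within-block edge.

The partition from Step 1 thus has $\gtrsim K\min\{1,Kp\}$ more within-block edges than the true partition, which has $K\,\mathbb E_\theta s_1+O_P(\sqrt K)$. The likelihood equations of Step 2 then give
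$$\mathbb E_{\check\theta}s_1-\mathbb E_\theta s_1\gtrsim\min\{1,Kp\},$$
because $K^{-1/2}=o(\min\{1,Kp\})$. The map $\theta\mapsto\mathbb E_\theta s_1$ is Lipschitz, since the sufficient statistics are bounded. ∎

**Proof of Theorem 5.** (a) By Proposition 3 and the central limit theorem,
$$G_K=\sqrt K\{U/K-\mu_p(\theta)\}\xrightarrow{d}N(0,\Sigma).$$
The function $\mu_p(\theta)=u(Q_\theta\Lambda^{-1})$ and its derivative converge uniformly to $\mu$ and $D$. Injectivity and compactness make $\tilde\theta$ consistent, and the rank condition makes it $\sqrt K$-consistent.

The matrix $\Sigma^+$ is continuous in $\theta$ because the null space of $\Sigma$ is fixed. The columns of $D$ lie in the range of $\Sigma$, so $\mathcal I(\theta)$ is invertible. A Taylor expansion of $\mu_p$ now gives
$$\sqrt K(\hat\theta-\theta)=\mathcal I^{-1}D^\top\Sigma^+G_K+o_P(1),\tag{12}$$
and (a) follows.

(b) Apply Theorem 3 to $\nu_K=Q_{\theta+\eta/\sqrt K}-Q_\theta$ for fixed $\eta\in\mathbb R^d$. The terms of (1) with $H\notin\mathcal C$ are $O(K/Z_H)=o(1)$. Hence $\tau^2=\eta^\top\mathcal I\eta$ and $S_K(\nu_K)=\eta^\top D^\top\Sigma^+G_K+o_P(1)$, which is local asymptotic normality.

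By (12) and Le Cam's third lemma, $\hat\theta$ is regular with limit $N(0,\mathcal I^{-1})$. This is the optimal limit in the convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Section 3.11). ∎

**Proof of Proposition 2.** Put $\epsilon=|\hat p-p|$. We will see that $\epsilon=O_P(1/K)$, so $\mu_p$ changes by $O_P(1/K)$. By Lemma 3(a), each $U_C$ is a combination of statistics $T_H$ with $H\in\mathcal C$. By (3), replacing $p$ by $\hat p$ changes $T_H$ by
$$O_P\Big(\epsilon|T_H|+\sum_{A\ne\emptyset}\epsilon^{|A|}|T_{H-A}|\Big).\tag{13}$$
It suffices to show that (13) is $o_P(\sqrt K)$, since (12) then still holds. The first term is $O_P(1)$. Let $k$ be the number of components of $H-A$. If $Kp$ is bounded, then $Z_{H-A}\lesssim K^k$, so Lemma 2 gives $T_{H-A}=O_P(K^k)$.

*The case $Kp\not\to0$.* The edge density satisfies $\epsilon=O_P(1/K)$. Cohesive graphs have no bridges, so $|A|\ge k$. If $Kp$ is bounded, (13) is $O_P(1)$. If $Kp\to\infty$, Lemma 2 and $Z_{H-A}\lesssim Kp^{-|A|}$ show that the square of the term indexed by $A$ is $O_P(K(Kp)^{-|A|})=o_P(K)$.

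*The case $Kp\to0$.* Let $\Gamma$ and $\Gamma'$ be the stars with $m$ and $m-1$ edges. By (3), the polynomial defining $\hat p$ equals $K\sum_ja_jz^j$, where $z=K(x-p)$ and all $a_j=O_P(1)$.

Since $\Gamma$ does not fit into a block, $t_\Gamma(Y)=0$. Every set $F$ that contributes to (2) for $T_\Gamma$ touches $r\ge2$ blocks and has $|F|\ge r-1$. Hence $\mathbb ET_\Gamma^2\lesssim K^2p=o(K)$, so $a_0=o_P(K^{-1/2})$.

The coefficient $a_1$ is proportional to $-(n-m)T_{\Gamma'}/K^2$, where $n$ is the number of nodes. It converges in probability to a negative constant. The polynomial therefore has a zero at $z=o_P(K^{-1/2})$, and its other zeros stay away from $z=0$ in probability. As $x=0$ corresponds to $z=-Kp\to0$, this zero is $\hat p$ with probability tending to one. Thus $\epsilon=o_P(K^{-3/2})$. Because $k\le|A|+1$, (13) is $o_P(\sqrt K)$. ∎

**Proof of Theorem 1.** Write $M=\binom m2$. Let $H_1$ be the complete graph on $m$ nodes, and let $H_2$ be $H_1$ with one edge removed.

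(a) Every $H\in\mathcal H$ other than $H_1$ and the single node has $(v(H)-1)/e(H)\ge\alpha_m$. This is clear if $v(H)=m$, and otherwise the ratio is at least $2/(m-1)\ge\alpha_m$. The partition into single nodes then shows that $Z_H/K\to\infty$.

Choose $\eta\ne0$ orthogonal to the gradient of $\theta\mapsto t_{H_1}(Q_\theta)$, and let $\nu_K=Q_{\theta+\eta/\sqrt K}-Q_\theta$. The number of nodes per block is constant, so $\sum_HK^2t_H(\nu_K)^2/Z_H\to0$. By Theorem 2 and (11), the total variation distance between the distributions under $\theta$ and $\theta+\eta/\sqrt K$ tends to zero. Since $\eta$ can be arbitrarily long, (a) follows.

(b) A partition of $H_2$ into $j\ge2$ parts cuts at least $(j-1)(2m-j)/2-1$ edges. Divided by $j-1$, this bound is concave in $j$. It equals $m-2\ge1/\alpha_m$ at $j=2$ and $1/\alpha_m$ at $j=m$. Thus $H_1$ and $H_2$ are cohesive when $\alpha>\alpha_m$.

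All edges of $H_1$ and $H_2$ lie in triangles, so $\mu(\theta)$ has the two coordinates
$$Q_\theta(H_1)=e^{M(\theta_1+\theta_2)-\Psi(\theta)},\qquad Q_\theta(H_2)=Me^{(M-1)(\theta_1+\theta_2)-\Psi(\theta)}.$$
These determine $\theta_1+\theta_2$ and $\Psi(\theta)$ smoothly. With $\theta_1+\theta_2$ fixed, the derivative of $\Psi$ in $\theta_1$ is $\mathbb E_\theta(s_1-s_2)>0$. So $\mu$ is one-to-one with a Jacobian of rank two, and Theorem 5 applies.

(c) If $\alpha>1$, the cores are the connected components, so $s_1$ and $s_2$ are linear in the census. If $\alpha\le1$, the edgeless graph and the graph with one edge have the same census, so $s_1$ is not a function of it. The claim follows from Corollary 2. ∎
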